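\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\halt}{\mathsf{halt}}
\newcommand{\bad}{\mathsf{bad}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{question}{Question}

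\begin{document}
\title{The critical length of mediator chains\\for attractors and phenotype control in Boolean networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Removing one variable from a chain of linear mediators can change the attractors and the control strategies of a Boolean network. We study how long a chain can be for this to happen, under the asynchronous and the general asynchronous update. Consider a network made of $n$ core components and $k$ chains, observed and controlled on the core. Every chain longer than $2^{(n+3)2^{k-1}}$ can be shortened safely. For $n>5k+C$, with $C$ an absolute constant, some chains of length at least $2^{(n-5k-C)2^{k-1}}$ cannot. Deciding whether an attractor-control strategy of a network, given by circuits, remains valid after every insertion of linear mediators is EXPSPACE-complete. On the other hand, if all chains have length at least $k2^{n+k+1}$, each can be replaced by three variables, which gives an exact test for the attractors to be independent of the lengths. Under the synchronous update, the strategies of a locally monotone network that survive every insertion are exactly those that work by value propagation.
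\end{abstract}

\section{Introduction}

An edge in a Boolean model of a biological system often stands for a cascade of intermediate events. The intermediates may be unknown, or they may have been removed by variable elimination \citep{naldi2011,veliz2011} to make the model tractable. In both cases one would like the attractors of the small model, and the interventions that steer it to a phenotype, to be those of the detailed one.

The simplest intermediates are \emph{linear mediators}, which pass a value from one regulator to one target. \citet{saadatpour2013} proposed their removal as a reduction that conserves asynchronous attractors. \citet{schwieger2024} showed that it can change the number of attractors, even inside an arbitrarily long chain. In their examples the rest of the network is about as large as the chain. \citet{tonello2024} asked whether control strategies pass from a network to its reduction and back. For mediators that are free in the strategy and in the phenotype, they obtained positive answers for control of minimal trap spaces and for control by value propagation. For control of attractors they found counterexamples in both directions, under each update scheme they considered, and linearity of the mediator did not help.

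The insertion of mediators has also been studied. With a linear mediator on every edge, asynchronous attractors correspond to minimal trap spaces \citep{naldi2023}; the resulting update mode is compared with others by \citet{gadouleau2024}. \citet{pastva2024} bound the number of well-placed mediators needed to destroy an attractor outside the minimal trap spaces. These results leave open what happens when some regulations are direct and others run through chains of unknown length. To our knowledge, no bound was available on the length at which a chain stops having an effect.

Here we give such a bound, and show that it is close to optimal. We consider networks with $n$ core components and $k$ chains, under the asynchronous or general asynchronous update, with phenotypes and interventions on the core. Write $\Lambda(n,k)$ for the largest length of a chain from which the removal of one component can change the attractors, projected on the core. We prove that
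\begin{equation}\label{eq:main}
2^{(n-5k-C)2^{k-1}}\ \le\ \Lambda(n,k)\ \le\ 2^{(n+3)2^{k-1}},
\end{equation}
where $C$ is an absolute constant and the lower bound requires $n>5k+C$ (Theorems~\ref{thm:cutoff} and~\ref{thm:lower}). The same bounds govern attractor control. For each fixed $k$ the critical length is therefore $\Theta(2^{n2^{k-1}})$: it has order $2^n$ for one chain, and each additional chain squares it. The upper bound is a condition on the interaction graph under which elimination preserves attractor control.

We then ask which strategies of a reduced model can be trusted when nothing is known about the linear mediators that were removed. For both asynchronous updates, with functions given by circuits, this problem is EXPSPACE-complete (Theorem~\ref{thm:expspace}). Both lower bounds rely on chains of intermediate length. If \emph{all} chains have length at least $k2^{n+k+1}$, the projected attractors are those of one explicit network on $n+3k$ variables (Theorem~\ref{thm:long}). Comparison with this network decides whether the lengths affect the attractors at all (Corollary~\ref{cor:test}). For the synchronous update there is no critical length, but for locally monotone networks the trustworthy strategies are exactly those that work by value propagation (Proposition~\ref{prop:sync}).

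The asynchronous results rest on the observation that a chain is a counter of finite capacity, which can lose units at any time and of which only the parity is visible. (For lossy counters in verification, see \citealp{mayr1998}.) The upper bound adapts the argument of \citet{rackoff1978} for vector addition systems, in the refined form of \citet{kunnemann2023}. The lower bound borrows the idea of repeated squaring from \citet{lipton1976}. To obtain a matching exponent we use the capacity of a chain to certify that it is empty, so that each squaring costs a single chain.

Section~\ref{sec:defs} fixes the notation, Section~\ref{sec:attractors} treats attractors, and Section~\ref{sec:control} treats control and the lower bounds.

\section{Definitions and background}\label{sec:defs}

Let $\B=\{0,1\}$, $\N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. The unit vector in direction $i$ is written $\delta_i$. A Boolean network is a map $f\colon\B^n\to\B^n$. If $f_j$ depends on $x_i$, then $i$ is a \emph{regulator} of $j$, $j$ is a \emph{target} of $i$, and $(i,j)$ is an edge of the interaction graph. The network is \emph{locally monotone} if each such dependence is either increasing (a positive edge) or decreasing (a negative edge).

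\subsection{Update schemes, reduction and control}

Component $i$ is \emph{enabled} at $x$ if $f_i(x)\neq x_i$. A transition flips one enabled component in the asynchronous dynamics $\AD(f)$, any nonempty set of enabled components in the general asynchronous dynamics $\GD(f)$, and all of them in the synchronous dynamics $\SD(f)$. An \emph{attractor} is a minimal nonempty set of states that no transition leaves. Unless we mention $\SD$, the dynamics is a fixed $\D\in\{\AD,\GD\}$.

A component $v$ that does not regulate itself is \emph{eliminated} by substituting $f_v$ for $x_v$ in the other functions. Following \citet{tonello2024}, it is a \emph{mediator} if none of its regulators regulates one of its targets, and it is \emph{linear} if it has one regulator and one target.

A \emph{subspace} is a set of states obtained by fixing some components. For a subspace $S$, the network $C(f,S)$ is obtained by replacing $f_i$ with the constant $S_i$ for each $i$ fixed in $S$. Given a subspace $P$, the \emph{phenotype}, we call $S$ an \emph{attractor-control strategy} for $(f,P)$ if all attractors of $C(f,S)$ lie in $P$. The full state space is the \emph{trivial} strategy.

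Let $\Phi_f(Y)$ be the smallest subspace containing $f(Y)$. The decreasing sequence $\Phi_f^t(\B^n)$ has a limit $\phi(f)$, and $S$ is a strategy \emph{by value propagation} if $\phi(C(f,S))\subseteq P$.

\subsection{Networks with chains}

\begin{definition}
A \emph{scheme} with \emph{core} $[n]$ and $k\ge1$ \emph{chains} consists of a \emph{source} $s(e)\in[n]$ for each $e\in[k]$ and a map $F\colon\B^n\times\B^k\to\B^n$. For lengths $\ell\in\N^k$, the network $f^\ell$ has the core variables $x_1,\dots,x_n$ and the chain variables $z_{e,p}$, $1\le p\le\ell_e$. Writing $z_{e,0}=x_{s(e)}$, its functions are
\[
f^\ell_{e,p}=z_{e,p-1},\qquad f^\ell_i=F_i(x,y),\qquad\text{where } y_e=z_{e,\ell_e}.
\]
We call $y_e$ the \emph{output} of chain $e$.
\end{definition}

Any network with designated maximal paths of linear components takes this form, after complementing variables on the paths to turn negations into copies. Eliminating a component of chain $e$ turns $f^\ell$ into $f^{\ell-\delta_e}$. If $\ell_e\geq2$, then $z_{e,1}$ is a linear mediator.

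A \emph{linear extension} of a network $g$ is obtained by placing a chain, possibly empty, on each edge $(i,j)$; its output is read by $j$ in place of $x_i$. Up to complementation, these are the networks that reduce to $g$ by successive eliminations of linear mediators.

For $x\in\B^n$, let $\sigma(x)$ be the state with core $x$ in which each chain variable equals its source. Write $x\reach_\ell x'$ if $\D(f^\ell)$ has a path, possibly empty, from $\sigma(x)$ to $\sigma(x')$. A \emph{core attractor} of $f^\ell$ is a minimal nonempty subset of $\B^n$ closed under $\reach_\ell$. The next lemma restates familiar properties of elimination \citep{naldi2011}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] Projection on the core is a bijection from the attractors to the core attractors of $f^\ell$.
\item[(ii)] If $\ell\le\ell'$ and $x\reach_\ell x'$, then $x\reach_{\ell'}x'$.
\end{itemize}
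\end{lemma}
\begin{proof}
(i) Every state with core $x$ reaches $\sigma(x)$, by updating each chain from its source onwards. Hence an attractor contains $\sigma(x)$ for each of its core states $x$. Its projection is therefore a core attractor, and determines it. Conversely, if $x$ is in a core attractor, every state reachable from $\sigma(x)$ can return to $\sigma(x)$, so these states form an attractor.

(ii) A path of $f^\ell$ is reproduced in $f^{\ell+\delta_e}$ by updating the last variable of chain $e$ as soon as it is enabled.
\end{proof}

\emph{Phenotypes and strategies for $f^\ell$ will fix core components only.} Then $C(f^\ell,S)$ comes from a scheme with the same sources, and $S$ is an attractor-control strategy exactly when the core attractors of $C(f^\ell,S)$ lie in $P$.

\section{Consequences of chain length on asymptotic dynamics}\label{sec:attractors}

We first replace each chain by a counter. We use this description to bound the length that any one chain needs, and then to identify the attractors when all chains are long.

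\subsection{Chains as counters}

A \emph{front} of chain $e$ is a position $p\in[\ell_e]$ with $z_{e,p}\ne z_{e,p-1}$. If the chain has $c_e$ fronts, its output is
\begin{equation}\label{eq:output}
y_e=x_{s(e)}+c_e \bmod 2.
\end{equation}
Set $c_e^+=c_e+1$ if $c_e<\ell_e$. For a full chain, $c_e=\ell_e$, set $c_e^+=\ell_e$ under $\GD$ and $c_e^+=\max(\ell_e-1,0)$ under $\AD$.

The \emph{counter system} $M=M^\ell$ has states $(x,c)$ with $x\in\B^n$ and $0\le c\le\ell$, and two kinds of transitions.
\begin{itemize}
\item A \emph{decay} lowers a positive counter by one.
\item A \emph{step} flips a nonempty set $I\subseteq[n]$, a singleton under $\AD$, such that $F_i(x,y)\ne x_i$ for all $i\in I$, with $y$ given by \eqref{eq:output}. It replaces $c_e$ by $c_e^+$ whenever $s(e)\in I$.
\end{itemize}

\begin{lemma}\label{lem:counter}
We have $x\reach_\ell x'$ if and only if $M$ has a path from $(x,0)$ to a state with core $x'$.
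\end{lemma}
\begin{proof}
Consider a transition of $\D(f^\ell)$ and a chain with $c_e$ fronts. Each chain variable keeps its value or takes the old value of its predecessor. The old source followed by the new chain is thus obtained from the old sequence by repeating and deleting entries, and has at most $c_e$ fronts. A change of the source adds at most one. Under $\AD$, a change of the source of a full nonempty chain removes the first front. So the new number of fronts is at most $c_e^+$ if the source changes, and at most $c_e$ otherwise. The transition is therefore matched in $M$ by at most one step, followed by decays.

Conversely, represent $(x,c)$ by the state with core $x$ whose fronts occupy the last $c_e$ positions of each chain. A decay is realised by updating $z_{e,\ell_e},z_{e,\ell_e-1},\dots,z_{e,\ell_e-c_e+1}$, in this order. To realise a step, flip $I$, and consider the chains with source in $I$. A chain that is not full acquires a front at position $1$, which is then moved to position $\ell_e-c_e$ by single updates. A full nonempty chain loses its first front under $\AD$. Under $\GD$ we flip all its variables together with $I$, and it remains full.
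\end{proof}

For $J\subseteq[k]$, let $M_J$ be the system that keeps only the counters in $J$, and in which the outputs $y_e$, $e\notin J$, can be chosen freely at each step. Thus $M_{[k]}=M$, and paths of $M_J$ project to paths of $M_{J'}$ for $J'\subseteq J$. Large counters allow us to go back.

\begin{lemma}\label{lem:supply}
Let $J'\subseteq J$, let $(x,c)$ be a state of $M_J$, and suppose that $c_e\ge2r$ for all $e\in J\setminus J'$. Every path of $M_{J'}$ from $(x,c_{J'})$ with at most $r$ steps lifts to a path of $M_J$ from $(x,c)$ with the same steps, along which each counter in $J\setminus J'$ loses at most $2r$.
\end{lemma}
\begin{proof}
Before each step, at most one decay gives $y_e$ the required value. The step itself lowers $c_e$ by at most one.
\end{proof}

\subsection{Shortening a chain}

\begin{theorem}\label{thm:cutoff}
Let $L=2^{(n+3)2^{k-1}}$, and suppose that $\min(\ell_e,L)=\min(\ell'_e,L)$ for all $e$. Under $\AD$ and under $\GD$, the relations $\reach_\ell$ and $\reach_{\ell'}$ coincide. In particular, eliminating a component from a chain longer than $L$ preserves the core attractors, whatever the lengths of the other chains.
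\end{theorem}
\begin{proof}
We use the thin states of \citet{kunnemann2023}. Set $W_0=2^n$ and $W_j=4jW_{j-1}^2$. We claim that, if $|J|=j$ and a core state $x'$ can be reached from a given state of $M_J$, then it can be reached from that state with at most $2W_j$ steps. For $j=0$ there are only $2^n$ states, so assume $j\ge1$.

Call a state of $M_J$ \emph{thin} if its sorted counters $c_{(1)}\le\dots\le c_{(j)}$ satisfy $c_{(i)}<4W_{i-1}$ for all $i$. The number of thin states is at most
\[
2^n\,j!\prod_{i=1}^{j}4W_{i-1}=W_j .
\]
Follow a path to $x'$ until it first meets $x'$ or a state that is not thin. After removing cycles, this first part has at most $W_j$ transitions. If it does not end at $x'$, it ends at a state with $c_{(i)}\ge4W_{i-1}$ for some $i$. Let $J'$ index the $i-1$ smallest counters there. The rest of the path projects to $M_{J'}$, so by induction $x'$ can be reached in $M_{J'}$ with at most $2W_{i-1}$ steps. Lemma~\ref{lem:supply} lifts this second part to $M_J$. The total is at most $W_j+2W_{j-1}\le2W_j$ steps, which proves the claim.

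Suppose now that $x\reach_\ell x'$, and apply the construction in $M^\ell$ from $(x,0)$. All counters are at most $4W_{k-1}$ on the first part, and hence at most $6W_{k-1}$ on the second. The numbers $U_j=4(j+2)W_j$ satisfy $U_0=2^{n+3}$ and
\[
U_j=16j(j+2)W_{j-1}^2\le16(j+1)^2W_{j-1}^2=U_{j-1}^2 .
\]
Therefore $6W_{k-1}<U_{k-1}\le L$. A path of $M^\ell$ whose counters stay below $L$ is also a path of $M^{\ell'}$. Lemma~\ref{lem:counter} gives $x\reach_{\ell'}x'$, and the converse follows by symmetry.
\end{proof}

The theorem has a consequence for mediators that are not linear.

\begin{corollary}\label{cor:mediators}
Suppose that $f$ reduces to $g$ by successive eliminations of mediators, each having a regulator and a target when it is eliminated. Let $g$ have $n$ components and $r$ edges. Then $f$ has a reduction with $2^{2^{O(n+r)}}$ components, including those of $g$, whose attractors under $\AD$ and $\GD$ have the same projections on the components of $g$ as those of $f$. The same reduction works under every strategy that fixes only components of $g$.
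\end{corollary}
\begin{proof}
Eliminating a mediator with $p\ge1$ regulators and $q\ge1$ targets substitutes a nonconstant function into functions whose other variables are disjoint from its own. It deletes $p+q$ edges, creates $pq\ge p+q-1$ new ones, and preserves all others. So, if $H$ is the set of eliminated components, $f$ has at most $r+|H|$ edges.

Each component of $H$ has a regulator and a target in $f$. Summing degrees shows that at most $2r$ of them are not linear. Put these and the components of $g$ in the core. The others contain no cycle, since an isolated cycle cannot be eliminated entirely, so they form chains. The number of chains is at most the number of edges starting in the core, which is at most $r+|H|-(|H|-2r)=3r$. Now shorten the chains by Theorem~\ref{thm:cutoff}, whose bound does not depend on the functions.
\end{proof}

\begin{example}
For general eliminations there is no such bound. Let $x_1$ have function $\bar x_1$, let $v_1,\dots,v_{2r}$ each copy $x_1$, and let $x_2$ have function $x_2\vee v_1\cdots v_r\bar v_{r+1}\cdots\bar v_{2r}$. This network reduces to $(\bar x_1,x_2)$, and all its attractors have $x_2=1$. If fewer than $r$ of the $v_i$ are kept, one from each half has been eliminated. The conjunction then vanishes, and an attractor with $x_2=0$ appears.
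\end{example}

\subsection{Replacing long chains}

Given a scheme, define a network $f^\infty$ on $n+3k$ variables. The core functions are $F(x,y)$, and chain $e$ is replaced by three variables $v_e,y_e,t_e$:
\begin{itemize}
\item the function of $v_e$ is $x_{s(e)}$;
\item the function of $y_e$ is $v_e$ if $t_e=0$, and $\bar y_e$ if $t_e=1$;
\item the function of $t_e$ is $1$ if and only if $t_e=0$ and $x_{s(e)}=y_e\ne v_e$.
\end{itemize}
This is a chain of length two whose output may oscillate freely once it has held two fronts. The free output recalls the most permissive semantics \citep{pauleve2020}, where a single pending change is enough to allow both readings.

Let $\sigma(x)$ have $v_e=y_e=x_{s(e)}$ and $t_e=0$, and define $\reach_\infty$ and core attractors as before. Every state with core $x$ reaches $\sigma(x)$, so Lemma~\ref{lem:basic}(i) holds for $f^\infty$.

\begin{theorem}\label{thm:long}
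Under $\AD$ and under $\GD$:
\begin{itemize}
\item[(i)] for every $\ell$, if $x\reach_\ell x'$ then $x\reach_\infty x'$;
\item[(ii)] if $\ell_e\ge k2^{n+k+1}$ for all $e$, then $f^\ell$ and $f^\infty$ have the same core attractors.
\end{itemize}
\end{theorem}
\begin{proof}
Let $M^\infty$ be the counter system with counter values $0<1<\infty$, where $0^+=1$ and $1^+=\infty^+=\infty$. A decay moves to the preceding value, and a counter equal to $\infty$ provides any output.

Lemma~\ref{lem:counter} holds for $f^\infty$ and $M^\infty$. In one direction, assign the value $\infty$ to $e$ if $t_e=1$ or if $(x_{s(e)},v_e,y_e)$ has two fronts, and the number of fronts otherwise. At the values $0$ and $1$ the variable $t_e$ is not enabled and the other two form an ordinary chain, so the earlier argument applies. In the other direction, represent $0$ and $1$ as before, with $t_e=0$, and $\infty$ by any state with $t_e=1$. When the source flips at value $1$, two fronts are present and $t_e$ can be raised. While $t_e=1$ the output can be set at will. To decay from $\infty$, set $v_e=x_{s(e)}\ne y_e$ and lower $t_e$.

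\medskip

(i) Replacing all counter values above $1$ by $\infty$ turns a path of $M^\ell$ into a path of $M^\infty$, up to inserting or omitting decays.

\medskip

(ii) Let $A$ be a core attractor of $f^\ell$. We show that $A$ is closed under $\reach_\infty$. The idea is that pairs of fronts, which do not affect the output, can be accumulated inside an attractor.

Consider the pairs $(x,a)$, with $a\in\N^k$, such that $(x,2a)$ is reachable in $M$ from $A\times\{0\}$. They form a finite nonempty set, and all have $x\in A$. Choose one for which $a$, sorted increasingly, is lexicographically largest. Let $N=2^{n+k}$. Among the $k+1$ intervals $[\theta,\theta+N)$ with $\theta\in\{0,N,\dots,kN\}$, choose one that contains no entry of $a$, and set $J=\{e: a_e<\theta\}$.

We claim that every path of $M_J$ from $(x,0)$ keeps its core in $A$ and its counters in $\{0,1\}$. Otherwise, take a shortest path that fails to do so. It has at most $N$ steps. Adding $2a_e$ to each counter $e\in J$ gives another path of $M_J$, because parities are unchanged and $2a_e+2\le2kN\le\ell_e$. For $e\notin J$ we have $2a_e\ge2\theta+2N$. By Lemma~\ref{lem:supply} the path lifts to $M$ from $(x,2a)$, and ends with these counters at least $2\theta$.

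The final core state $x'$ is in $A$, since $A$ is closed. So some counter $e\in J$ ends at $2a_e+2$. After decays we obtain a pair $(x',a')$ in which $a'_e=a_e+1$, the other entries in $J$ are unchanged, and the entries outside $J$ equal $\theta>a_e$. The entries smaller than $a_e$ are unchanged, and one fewer entry equals $a_e$. This contradicts the choice of $a$, and proves the claim.

Now take a path of $M^\infty$ from $(x,0)$. If a counter in $J$ reached $\infty$, the path up to the first such step would give a path of $M_J$ on which a counter reaches $2$. Hence the whole path projects to $M_J$, and its core stays in $A$. By (i), all elements of $A$ are related to each other by $\reach_\infty$, so $A$ is a core attractor of $f^\infty$.

Conversely, a core attractor of $f^\infty$ is closed under $\reach_\ell$. It therefore contains a core attractor of $f^\ell$, and must equal it.
\end{proof}

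\begin{corollary}\label{cor:test}
Fix $\ell^0\in\N^k$ and $\D\in\{\AD,\GD\}$. The networks $f^\ell$ with $\ell\ge\ell^0$ all have the same core attractors if and only if $f^{\ell^0}$ and $f^\infty$ have the same core attractors.
\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{thm:long}(ii). For sufficiency, $\reach_\ell$ contains $\reach_{\ell^0}$ and is contained in $\reach_\infty$. A common core attractor of $f^{\ell^0}$ and $f^\infty$ is thus strongly connected and closed under $\reach_\ell$. There are no others, since every core attractor of $f^\ell$ contains one of $f^{\ell^0}$.
\end{proof}

For $\ell^0=0$, the corollary says exactly when the chains of a scheme can be removed altogether, whatever their lengths.

\section{Phenotype control and chain length}\label{sec:control}

The counterexamples of \citet{tonello2024} leave two questions about attractor control.

\begin{question}\label{q1}
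How long must a chain be for the removal of one component to preserve the control strategies, in both directions?
\end{question}
\begin{question}\label{q2}
Which control strategies of a network are valid in all its linear extensions?
\end{question}

Table~\ref{table} collects the answers. The positive results come first, followed by the construction behind the two lower bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
 & longest chain whose length matters & strategies valid in all extensions\\\hline
MTS, VP & at most $1$ & all\\\hline
$\AD$, $\GD$ & bounded as in \eqref{eq:main} & EXPSPACE-complete to recognise\\
 & (Cor.~\ref{cor:control}, Thm.~\ref{thm:lower}) & (Thm.~\ref{thm:expspace})\\\hline
$\SD$ & unbounded & VP, for locally monotone networks\\
 & (Ex.~\ref{ex:sync}) & (Prop.~\ref{prop:sync})
\end{tabular}
\caption{Answers to Questions~\ref{q1} and~\ref{q2}. The first row, on control of minimal trap spaces (MTS) and by value propagation (VP), is due to \citet{tonello2024}. The other rows concern attractor control.}\label{table}
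\end{table}

\subsection{Preservation of control strategies}

Applying Theorems~\ref{thm:cutoff} and~\ref{thm:long} to each controlled scheme gives the following.

\begin{corollary}\label{cor:control}
Consider $\AD$ or $\GD$, and strategies and a phenotype $P$ on the core.
\begin{itemize}
\item[(i)] If $\ell_e>2^{(n+3)2^{k-1}}$, then $(f^\ell,P)$ and $(f^{\ell-\delta_e},P)$ have the same attractor-control strategies.
\item[(ii)] If $\ell_e\ge k2^{n+k+1}$ for all $e$, then $(f^\ell,P)$ and $(f^\infty,P)$ have the same attractor-control strategies.
\end{itemize}
\end{corollary}

\begin{example}\label{ex:sync}
No such result holds for $\SD$. Take $F(x,y)=(\bar x_1,x_1\bar y_1)$, with one chain of length $\ell$ and source $1$. On a synchronous attractor, $y_1=x_1+\ell \bmod 2$. The trivial strategy therefore achieves $x_2=0$ exactly when $\ell$ is even.
\end{example}

The same orbits of period two answer Question~\ref{q2} for $\SD$ in the locally monotone case.

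\begin{proposition}\label{prop:sync}
For a locally monotone network $g$ and subspaces $S$ and $P$, the following are equivalent:
\begin{itemize}
\item[(i)] $S$ is a strategy by value propagation for $(g,P)$;
\item[(ii)] under $\SD$, $S$ is an attractor-control strategy for $P$ in every linear extension of $g$;
\item[(iii)] under $\SD$, $S$ is an attractor-control strategy for $P$ in the extension with one mediator on each positive edge and none elsewhere.
\end{itemize}
\end{proposition}
\begin{proof}
Set $h=C(g,S)$ and $Y=\phi(h)$. On an attractor of a controlled extension, each chain outputs only values that its source takes on that attractor. So, if the core states of the attractor lie in a subspace $Z$, they lie in $\Phi_h(Z)$. Hence they lie in $Y$, and (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii). Since $\Phi_h(Y)=Y$, the function $h_i$ equals $Y_i$ on $Y$ if $i$ is fixed in $Y$, and is not constant on $Y$ otherwise. At time $t\in\mathbb Z$, give the fixed components their values in $Y$, the free components the value $t\bmod2$, and each mediator the value of its source at time $t-1$. A free component then reads $t+1\bmod 2$ from its free positive regulators and $t\bmod 2$ from its free negative ones. Its function takes its maximum over $Y$ for even $t$ and its minimum for odd $t$, so it equals $t+1\bmod2$. We have defined a periodic orbit, and $Y$ is the smallest subspace containing its core states. Thus $Y\subseteq P$.
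\end{proof}

\subsection{Networks that execute programs}

A \emph{program} with $k$ counters is a finite directed graph, whose vertices are called \emph{locations} and whose edges carry instructions. It acts on a clock in $\mathbb Z/2^m\mathbb Z$, with $m\ge1$, and on counters $0\le a_e\le b_e$, where $b$ is a vector of positive \emph{capacities}. The instructions are:
\begin{itemize}
\item $\inc_e$, which replaces $a_e$ by $\min(a_e+1,b_e)$;
\item $\dec_e$, which requires $a_e\ge1$ and lowers $a_e$ by one;
\item $\tick$, which advances the clock by one;
\item $\zero$, which requires the clock to be $0$;
\item $\mathsf{skip}$, which does nothing.
\end{itemize}
There are three distinguished locations, $\start$, $\halt$ and $\bad$. A location is \emph{$b$-reachable} if some run leads to it from $\start$, with the clock and the counters initially $0$. We always put a loop $\inc_e$ at $\start$ for each $e$, so that arbitrary initial counter values give the same reachable locations.

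We associate a scheme to a program. Split each edge into two \emph{half-edges} by a new midpoint. For $\dec_e$, the first half has the guard $y_e=1$ and the second has the guard $y_e=0$. For $\zero$, the first half has the guard that the clock is $0$. For $\tick$, the first half advances the clock. Encode locations and midpoints in $\B^h$, with $\start$ encoded by $0$. Set $U(q)=\delta_e$ if $q$ is the midpoint of an edge $\inc_e$, and $U(q)=0$ otherwise.

The \emph{working components} are two registers $q,q'\in\B^h$, the sources $u\in\B^k$ of the $k$ chains, a clock $w\in\B^m$, and three bits $\pi,\tau,\kappa$. The clock follows a cyclic Gray code starting at $0$, so each tick flips one bit and changes the parity of its weight $|w|$. The \emph{working rule} enables the following components and no others.
\begin{itemize}
\item The bit $\kappa$ is always enabled.
\item If $\tau=0$ and $\kappa=0$, then $\pi$ and all bits of $q'$ are enabled.
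\item If $\tau=0$ and $\kappa=1$, then $\tau$ is enabled provided that $q\to q'$ is a half-edge, its guard (if any) holds, and $\pi$ is the parity that $|w|$ should have after this half-edge.
\item If $\tau=1$, the bits where $q$ differs from $q'$ and those where $u$ differs from $U(q')$ are enabled, in $q$ and $u$ respectively. If $|w|\not\equiv\pi\pmod 2$, so is the bit of $w$ that advances the Gray code. If there are no such bits, $\tau$ is enabled.
\end{itemize}
Thus the network guesses a half-edge, checks it when $\tau$ rises, and has executed it when $\tau$ falls. No working component other than $\kappa$ is ever enabled together with $\tau$, so this holds under $\GD$ as well as $\AD$. Only $\tau$ reads the outputs of the chains.

We add two flags $\beta,\omega$ and four pairs of \emph{switches} $\alpha_\nu,\alpha'_\nu$, $0\le\nu\le3$. The core then has
\begin{equation}\label{eq:size}
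n=m+2h+k+13
\end{equation}
components. The map $F$ is given by the first of the following rules that applies to the core state $x$.
\begin{itemize}
\item[(R1)] If $\omega=1$, then $F=\delta_\omega$.
\item[(R2)] If $\alpha'_0=1$ and the other switches are $0$, the working components follow the working rule, and $F$ is $0$ on the switches. Moreover, $F_\beta=1$ exactly when $\tau=0$ and $q=\bad$, and $F_\omega=1$ exactly when $\tau=0$ and $q=\halt$.
\item[(R3)] If $x=0$, then $F$ is $1$ on the working components and on $\alpha_0,\dots,\alpha_3$, and $0$ elsewhere.
\item[(R4)] If $x=\delta_{\alpha_\nu}$ or $x=\delta_{\alpha_\nu}+\delta_{\alpha'_\nu}$, then $F=\delta_{\alpha'_\nu}$.
\item[(R5)] If $\alpha'_0=\dots=\alpha'_3=0$, or $x=\delta_{\alpha'_\nu}$ for some $\nu$, then $F=0$.
\item[(R6)] Otherwise $F=(1,\dots,1)$.
\end{itemize}
The pair $\nu=0$ starts and aborts runs. The other pairs will be used in Theorem~\ref{thm:expspace} to detect mediators inserted in the core.

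\begin{lemma}\label{lem:simulation}
Let $\ell_e\ge1$ and $b_e=\lceil\ell_e/2\rceil$ for all $e$. Under $\AD$ and under $\GD$:
\begin{itemize}
\item[(i)] $\sigma(\delta_\omega)$ is a fixed point, and every $x$ satisfies $x\reach_\ell0$ or $x\reach_\ell\delta_\omega$;
\item[(ii)] if $\halt$ is $b$-reachable, then $0\reach_\ell\delta_\omega$, and $\{\delta_\omega\}$ is the only core attractor;
\item[(iii)] otherwise there is exactly one more core attractor, $A=\{x:0\reach_\ell x\}$. All its states have $\omega=0$, and it has a state with $\beta=1$ if and only if $\bad$ is $b$-reachable.
\end{itemize}
\end{lemma}
\begin{proof}
Under (R6) we can raise $\omega$, and (R1) then leads to $\delta_\omega$. Under (R2), (R4) and (R5) we can lower some component and remain within (R2)--(R5), so we eventually reach $0$. This gives (i).

Consider a path from $\sigma(0)$. As long as $\omega=0$, only (R2)--(R5) apply, even with simultaneous updates. Indeed, a change of the core under (R3) or (R5) gives a state with all $\alpha'_\nu=0$, and so does leaving (R2). From (R4) the core can only move to $0$, $\delta_{\alpha'_\nu}$ or $\delta_{\alpha_\nu}+\delta_{\alpha'_\nu}$. In particular, (R2) is always entered at $\delta_{\alpha'_0}$, where $q=\start$ and $w$, $u$ and $\tau$ are zero, and the flags can rise only under (R2). Given (i), it remains to prove that the locations $q$ visited under (R2) with $\tau=0$ are $b$-reachable, and that every $b$-reachable location can be so visited. We work in the counter system.

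A stay under (R2) follows a sequence of program edges from $\start$. Initially $\lceil c_e/2\rceil\le b_e$. Along $\inc_e$ the source $u_e$ flips twice, so $\lceil c_e/2\rceil$ grows by at most one, and it cannot exceed $b_e$. Along all other edges $u_e=0$ and $c_e$ does not increase. Along $\dec_e$ the guards show that $c_e$ is first odd and later even, so $\lceil c_e/2\rceil$ drops by at least one. By induction, the edges form a run of the program, started with $a_e=\lceil c_e/2\rceil$, along which $a_e\ge\lceil c_e/2\rceil$ at each location.

Conversely, we reproduce a run by single updates, keeping $c_e=\max(2a_e-1,0)$ at each location. Note that $2b_e-1\le\ell_e$. For $\dec_e$, pass the first guard, decay once, pass the second guard, and decay again if $a_e\ge2$. For $\inc_e$ with $1\le a_e<b_e$, the two flips of $u_e$ raise $c_e$ to $2a_e+1$. For $a_e=0$, insert a decay between the two flips. For $a_e=b_e$, first decay to the value representing $a_e-1$.
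\end{proof}

\subsection{Counterexamples, elimination from long chains}

Programs cannot test whether a counter is zero. However, a counter that has just been decremented as many times as its capacity must be zero. We use this to square a number with one additional counter.

Let $T_j=2^{m2^j}$, so that $T_j=T_{j-1}^2$. We write program fragments as regular expressions, where $*$ denotes any number of repetitions, and turn them into graphs in the usual way using $\mathsf{skip}$ edges. For $0\le j<e$ define
\begin{align*}
R_0(e)&=\dec_e\ \tick\ (\dec_e\ \tick)^*\ \zero,\\
R_j(e)&=\inc_j^{\,*}\ \ R_{j-1}(j)\ \ \bigl(R_{j-1}(e)\ \inc_j\bigr)^*\ \ R_{j-1}(j)\qquad(j\ge1).
\end{align*}
The fragment $R_j(e)$ has $O(3^j)$ edges. It acts only on the clock and the counters $1,\dots,j$ and $e$, and it never increments $e$.

\begin{lemma}\label{lem:square}
Suppose that $b_i=T_{i-1}$ for $1\le i\le j$, and start $R_j(e)$ with clock $0$ and arbitrary counter values. Every complete execution ends with clock $0$ and decrements $e$ at least $T_j$ times. If initially $a_e\ge T_j$, some complete execution decrements $e$ exactly $T_j$ times.
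\end{lemma}
\begin{proof}
Every execution ends with $\zero$. For $j=0$, the number of ticks is a positive multiple of $2^m$, and it can be $2^m$ if $a_e\ge2^m$.

Let $j\ge1$. Before the first copy of $R_{j-1}(j)$ we have $a_j\le b_j=T_{j-1}$, so by induction $a_j=0$ after it. The last copy needs $a_j\ge T_{j-1}$. The middle loop is therefore executed at least $T_{j-1}$ times, and each pass decrements $e$ at least $T_{j-1}$ times. For equality, fill counter $j$ at the beginning, execute the loop $T_{j-1}$ times, and use the exact executions given by induction throughout.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $C$ with the following property. For all $k\ge1$ and $n>5k+C$ there are lengths $\ell$, with
\[
\ell_k\ge2^{(n-5k-C)2^{k-1}},
\]
and two schemes with $n$ core components and $k$ chains such that, under both $\AD$ and $\GD$:
\begin{itemize}
\item[(i)] for the first, $f^\ell$ has one attractor and $f^{\ell-\delta_k}$ has two, and for some phenotype the trivial strategy is an attractor-control strategy for $f^\ell$ but not for $f^{\ell-\delta_k}$;
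\item[(ii)] for the second, and some phenotype, the trivial strategy is an attractor-control strategy for $f^{\ell-\delta_k}$ but not for $f^\ell$.
\end{itemize}
\end{theorem}
\begin{proof}
Consider the program in which $R_{k-1}(k)$ leads from $\start$ to a final location. It has $O(3^k)$ edges, so we can take $h=2k+C_0$ for an absolute constant $C_0$. With $C=2C_0+13$ and $m=n-5k-C$, the core has $n$ components by \eqref{eq:size}.

Set $\ell_j=2T_{j-1}$ for $j<k$, and $\ell_k=2T_{k-1}-1\ge T_{k-1}$. The capacity of counter $k$ is $T_{k-1}$ for $\ell$, and $T_{k-1}-1$ for $\ell-\delta_k$. The counter can be filled at $\start$. By Lemma~\ref{lem:square}, the final location is reachable in the first case and not in the second.

For (i), let the final location be $\halt$ and the phenotype be $\omega=1$. For (ii), let it be $\bad$ and the phenotype be $\beta=0$. In each case the unused distinguished location is isolated. Lemma~\ref{lem:simulation} gives both conclusions.
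\end{proof}

Together with Theorem~\ref{thm:cutoff}, this proves \eqref{eq:main}.

\subsection{Control strategies valid in all linear extensions}

We now turn to Question~\ref{q2}. We use two results on vector addition systems with states, which we regard as graphs labelled by $\inc_e$, $\dec_e$ and $\mathsf{skip}$, with an initial location and unbounded counters that start at $0$. Deciding whether a target location is reachable is EXPSPACE-hard \citep{lipton1976}. If it is reachable, it is reached by a run of length at most $2^{2^d}$, where $d$ is a fixed polynomial in the size of the system \citep{rackoff1978}. See \citet{kunnemann2023} for both statements.

\begin{theorem}\label{thm:expspace}
For each $\D\in\{\AD,\GD\}$, the following problem is EXPSPACE-complete. Given a Boolean network $g$, described by circuits, and subspaces $S$ and $P$, decide whether $S$ is an attractor-control strategy for $P$ under $\D$ in every linear extension of $g$. Hardness holds even if $S$ is trivial and $P$ fixes one component.
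\end{theorem}
\begin{proof}
If $g$ has $n$ components, its extensions have at most $n^2$ chains. By Theorem~\ref{thm:cutoff}, it suffices to enumerate lengths that can be written with exponentially many bits. States of the counter system then have exponential size. By Savitch's theorem, $\reach_\ell$ and hence the core attractors can be computed in exponential space.

For hardness, take a vector addition system $V$ with a target location, and $d$ as above. Number the counters of $V$ from $d+1$ to $k$, and set $m=1$, so that $T_d=2^{2^d}$. For $e\in[k]$ let
\[
\lambda(e)=\min(e-1,d),\qquad b^\circ_e=T_{\lambda(e)},\qquad Z_e=\inc_e^{\,*}\ R_{\lambda(e)}(e).
\]
Form a program with the following branches from $\start$. For each $e$, the fragment $Z_e\,\dec_e$ leads to $\halt$. One more branch executes $Z_1\cdots Z_k$ and then runs $V$, whose target leads to $\bad$.

\medskip

\emph{The target of $V$ is reachable if and only if, for some $b$, the location $\bad$ is $b$-reachable and $\halt$ is not.}
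Suppose first that $b\ne b^\circ$, and take the least $e$ with $b_e\ne b_e^\circ$. Lemma~\ref{lem:square} applies to $R_{\lambda(e)}(e)$. If $b_e>b_e^\circ$, then $\halt$ is reachable. If $b_e<b^\circ_e$, then $Z_e$ cannot be completed, and $\bad$ is not reachable.

For $b=b^\circ$, each $Z_e$ can be completed and always leaves $a_e=0$. So $\halt$ is not reachable, and $V$ starts with its counters at $0$. A run with capacities is also a run without them, with counters at least as large. Conversely, a run of $V$ of length at most $T_d$ never exceeds the capacities. This proves the assertion.

\medskip

Take the scheme of this program, let $g=f^{(1,\dots,1)}$, let $S$ be trivial, and let $P$ be $\beta=0$. A location inside a fragment $R_j(e)$ is named by the occurrence of that fragment, a word of length at most $d$ over $\{1,2,3\}$ listing the nested copies, and one of a bounded number of local positions. With these names $h$ is polynomial, and half-edges and their labels can be recognised in polynomial time. Circuits for $g$ can therefore be built in polynomial time. As EXPSPACE is closed under complement, it suffices to show that $S$ fails in some extension of $g$ if and only if the target of $V$ is reachable.

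If the target is reachable, $S$ fails in the extension $f^{2b^\circ}$, by Lemma~\ref{lem:simulation}(iii).

Conversely, suppose that an extension $f'$ has an attractor containing a state with $\beta=1$. Each chain variable of $g$ has the single regulator $u_e$ and the single target $\tau$. So $f'$ is some $f^\ell$, with all $\ell_e\ge1$, carrying additional chains on edges between core components. By Lemma~\ref{lem:basic}(ii), its relation $\reach'$ on core states contains $\reach_\ell$. Since $\sigma(\delta_\omega)$ is still fixed, Lemma~\ref{lem:simulation}(i) shows that the attractor contains $\sigma(0)$, and that $0\not\reach'\delta_\omega$. Hence $\omega$ never rises on a path from $\sigma(0)$, and $\halt$ is not $b$-reachable for $b=\lceil\ell/2\rceil$.

\medskip

\emph{No edge $(i,j)$ between core components with $i\notin\{\beta,\omega\}$ carries a nonempty chain.}
By Lemma~\ref{lem:basic}(ii), it is enough to show that $\omega$ can be raised from $\sigma(0)$ when the only addition to $f^\ell$ is one mediator $z$ on $(i,j)$. We allow $i=j$.

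By (R3) and (R4) we can reach $\sigma(\delta_i)$, where $z=1$ and $i$ is enabled. Lower $i$, and do not update $z$ again. Choose $\nu\in\{1,2,3\}$ such that the pair $\{\alpha_\nu,\alpha'_\nu\}$ contains neither $i$ nor $j$. Raise $\alpha_\nu$ and then $\alpha'_\nu$; both read the true core state. Component $j$ now reads the state $\delta_{\alpha_\nu}+\delta_{\alpha'_\nu}+\delta_i$, which falls under (R6), so $j$ can rise. If $j\ne\omega$, the true core state then falls under (R6), and $\omega$ can rise. This proves the assertion.

\medskip

All additional chains of $f'$ thus have source $\beta$ or $\omega$. On a path from $\sigma(0)$ they remain zero until $\beta$ first rises, so up to that transition the path is also a path of $f^\ell$. By Lemma~\ref{lem:simulation}(iii), $\bad$ is $b$-reachable. Since $\halt$ is not, the target of $V$ is reachable.
\end{proof}

\section{Conclusion}

Under the two asynchronous updates, the removal of a linear mediator from a sufficiently long chain preserves the attractors and the attractor-control strategies on the core (Theorem~\ref{thm:cutoff}). For a fixed number $k$ of chains, the necessary length has order $2^{n2^{k-1}}$ (Theorem~\ref{thm:lower}). A rule based only on $n$, $k$ and the length will therefore not justify the reductions made in practice. The network $f^\infty$ offers a usable alternative: with three variables per chain, it decides for a given model whether the core attractors depend on the lengths (Corollary~\ref{cor:test}). Theorem~\ref{thm:expspace} and Proposition~\ref{prop:sync} give further reasons to prefer value propagation when the intermediates are unknown.

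Some questions remain. The factor $n-O(k)$ in the lower exponent of \eqref{eq:main} leaves a gap when the number of chains is comparable to the size of the core. Our lower bounds use dense networks that are not locally monotone, and we have not established them for bounded in-degree or for locally monotone functions. Finally, we do not know whether conditions (i) and (ii) of Proposition~\ref{prop:sync} remain equivalent without local monotonicity.

\begin{thebibliography}{99}

\bibitem[Gadouleau et~al.(2024)]{gadouleau2024}
M.~Gadouleau, L.~Paulev\'e, and S.~Riva.
Bringing memory to Boolean networks: a unifying framework.
arXiv:2404.03553, 2024.

\bibitem[K\"unnemann et~al.(2023)]{kunnemann2023}
M.~K\"unnemann, F.~Mazowiecki, L.~Sch\"utze, H.~Sinclair-Banks, and K.~W\c{e}grzycki.
Coverability in VASS revisited: improving Rackoff's bound to obtain conditional optimality.
In \emph{ICALP}, 2023. arXiv:2305.01581.

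\bibitem[Lipton(1976)]{lipton1976}
R.~J. Lipton.
The reachability problem requires exponential space.
Technical report, Department of Computer Science, Yale University, 1976.

\bibitem[Mayr(1998)]{mayr1998}
R.~Mayr.
Lossy counter machines.
Technical Report TUM-I9827, Technische Universit\"at M\"unchen, 1998.

\bibitem[Naldi et~al.(2011)]{naldi2011}
A.~Naldi, \'E.~Remy, D.~Thieffry, and C.~Chaouiya.
Dynamically consistent reduction of logical regulatory graphs.
\emph{Theoretical Computer Science}, 412(21):2207--2218, 2011.

\bibitem[Naldi et~al.(2023)]{naldi2023}
A.~Naldi, A.~Richard, and E.~Tonello.
Linear cuts in Boolean networks.
\emph{Natural Computing}, 22:431--451, 2023.

\bibitem[Pastva et~al.(2024)]{pastva2024}
S.~Pastva, K.~H. Park, O.~Huvar, J.~C. Rozum, and R.~Albert.
An open problem: why are motif-avoidant attractors so rare in asynchronous Boolean networks?
arXiv:2410.03976, 2024.

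\bibitem[Paulev\'e et~al.(2020)]{pauleve2020}
L.~Paulev\'e, J.~Kol\v{c}\'ak, T.~Chatain, and S.~Haar.
Reconciling qualitative, abstract, and scalable modeling of biological networks.
\emph{Nature Communications}, 11:4256, 2020.

\bibitem[Rackoff(1978)]{rackoff1978}
C.~Rackoff.
The covering and boundedness problems for vector addition systems.
\emph{Theoretical Computer Science}, 6(2):223--231, 1978.

\bibitem[Saadatpour et~al.(2013)]{saadatpour2013}
A.~Saadatpour, R.~Albert, and T.~C. Reluga.
A reduction method for Boolean network models proven to conserve attractors.
\emph{SIAM Journal on Applied Dynamical Systems}, 12(4):1997--2011, 2013.

\bibitem[Schwieger and Tonello(2024)]{schwieger2024}
R.~Schwieger and E.~Tonello.
Reduction for asynchronous Boolean networks: elimination of negatively autoregulated components.
\emph{Discrete Mathematics and Theoretical Computer Science}, 25(2), 2024. arXiv:2302.03108.

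\bibitem[Tonello and Paulev\'e(2024)]{tonello2024}
E.~Tonello and L.~Paulev\'e.
Phenotype control and elimination of variables in Boolean networks.
\emph{Peer Community Journal}, 4:e79, 2024. arXiv:2406.02304.

\bibitem[Veliz-Cuba(2011)]{veliz2011}
A.~Veliz-Cuba.
Reduction of Boolean network models.
\emph{Journal of Theoretical Biology}, 289:167--172, 2011.

\end{thebibliography}
\end{document}
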